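# Stability of Convex Markovian Stochastic Programs beyond the Fortet-Mourier Rate

Claude

*Autonomous unpublished manuscript*

Markovian stochastic programs are usually solved after replacing the data process by a scenario lattice. Wozabal bounded the resulting error by Fortet-Mourier distances between conditional distributions. For $d$-dimensional data with a bounded density and $N$ nodes per stage, that bound cannot decay faster than $N^{-1/d}$. We show that a smaller distance suffices for convex problems with relatively complete recourse, Lipschitz data, and profits of saddle type. This class includes bounded fixed-recourse linear problems whose prices and right-hand sides are affine in the data. The dynamics may be affine or differences of Lipschitz convex functions, and the noise need only satisfy a moment condition. For $T$ stages, we obtain problem-independent lattices with error $N^{-1/(d(1-2^{1-T}))}$, up to logarithms. A lower bound shows that, in the worst case over the noise, this exponent and the number of nodes in every stage are optimal up to logarithms. For dominated transition kernels, such as those of nondegenerate Gaussian autoregressions, the exponent improves to $2/d$ for every horizon.

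## 1. Introduction

A scenario lattice approximates a Markov process $\boldsymbol\xi=(\boldsymbol\xi_1,\dots,\boldsymbol\xi_T)$ by a finite Markov chain $\tilde{\boldsymbol\xi}$. All nodes of one stage share the same possible successors, so a lattice need not grow exponentially with the horizon. Stability theory asks how this replacement changes the optimal value and how many nodes a given accuracy requires.

Our starting point is Theorem 2 of Wozabal's *Stability of Markovian Stochastic Programming*, cited as [W]. For locally Lipschitz value functions, it bounds the error by a weighted sum of expected Fortet-Mourier distances between the transition laws. Other general bounds are also of first order. They use filtration or nested distances (Heitsch et al. 2006, Pflug and Pichler 2012), a lattice distance (Kiszka and Wozabal 2022), or stagewise transport distances (Yang et al. 2025). The order $N^{-1/d}$ also underlies the quantization trees of Pflug and Pichler (2026) and the finite Markov decision models of Saldi et al. (2017).

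For a single integral, convexity is known to help. Convex functions on a cube can be integrated with error $N^{-2/d}$ (Katscher et al. 1996), and Lemaire et al. (2019) prove second-order quantization bounds in dimension one. Henrion and Römisch (2022) study problem-based distances for two-stage programs. In the multi-stage case, Frauendorfer (1996) and Kuhn (2005) use saddle properties of value functions to construct bounding trees. Lattices pose a further difficulty: one node set must represent many conditional laws, each of which may be singular or sharply concentrated.

Stochastic meshes (e.g., Belomestny and Schoenmakers 2024) give probabilistic guarantees for a fixed problem with transition densities. As in [W], we seek one lattice that serves a whole class of problems, whatever the dimension of their decisions.

The contributions are as follows.

1. We replace the Fortet-Mourier metric in [W, Theorem 2] by a smaller *saddle distance*. The new bound holds for convex problems with Lipschitz data and difference-of-convex dynamics (Assumptions 1 and 2). The same random variables may enter prices and constraints.

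2. Under a moment condition alone, the new bound can be made of order $\tau$ with
$$\tau^{-d/2},\quad \tau^{-3d/4},\quad \tau^{-7d/8},\quad\dots$$
nodes in stages $2,3,4,\dots$, up to logarithms. For dominated kernels, $\tau^{-d/2}$ nodes suffice in every stage, and the same accuracy holds out of sample. With bounded transition densities, the Fortet-Mourier bound requires order $\tau^{-d}$ nodes in every stage.

3. We construct random walks for which each term of the displayed sequence is necessary. This lower bound concerns the actual error on linear problems, so no other problem-independent bound can improve the exponents.

Our constants depend on $d$ and $T$. The transition probabilities are obtained as solutions of convex programs, and we do not claim an efficient algorithm for them.

Section 2 introduces the setting, and Section 3 proves the error bound. Section 4 constructs the lattices, and Section 5 treats the resulting policies. Section 6 contains the lower bound, and Section 7 concludes.

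**Notation:** We write $|\cdot|$ for the Euclidean norm, $B_R$ for the closed ball of radius $R$ about the origin, and $w(\xi)=\max(1,|\xi|)$. Second differences are $\Delta_hf(z)=f(z+h)+f(z-h)-2f(z)$. Constants $c,C>0$ may change from line to line. An order $p\ge1$ is fixed throughout.

## 2. Problem Setting and the Saddle Distance

We describe the optimization problem in Section 2.1, the distance in Section 2.2, and the admissible dynamics in Section 2.3.

### 2.1. Markovian Problems and Their Approximations

The variable $\boldsymbol\xi_t$ takes values in a closed convex set $\Xi_t\subseteq\mathbb R^d$, and $\xi_1$ is deterministic. We assume $0\in\Xi_t$. This can be arranged by shifting coordinates, which changes $w$ by a bounded factor. The law $P_t(\zeta)$ of $\boldsymbol\xi_t$ given $\boldsymbol\xi_{t-1}=\zeta$ is specified for all $\zeta\in\Xi_{t-1}$ by a Borel kernel. With $\mathcal V_T=0$, the value functions satisfy

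$$V_t(x,\xi)=\sup_{y\in\mathcal X_t(x,\xi)}\{\Pi_t(y,\xi)+\mathcal V_t(y,\xi)\},\qquad \mathcal V_{t-1}(x,\zeta)=\int V_t(x,\cdot)\,dP_t(\zeta).\tag{1}$$

An approximating Markov process $\tilde{\boldsymbol\xi}$ starts at $\xi_1$, takes values in the same sets, and has kernels $\tilde P_t$. Its value functions are $\tilde V_t$ and $\tilde{\mathcal V}_t$. All transition laws have finite $p$-th moments, and the expressions in (1) are assumed well defined and finite for both processes.

We call $\tilde{\boldsymbol\xi}$ a *lattice* if each $\tilde{\boldsymbol\xi}_t$ ranges over a finite set $\mathcal N_t\subseteq\Xi_t$ of nodes. Nodes need not lie in the support of $\boldsymbol\xi_t$.

### 2.2. The Saddle Distance

Let $\operatorname{Lip}^p$ consist of the functions on $\mathbb R^d$ with
$$|f(\xi)-f(\xi')|\le\max(w(\xi),w(\xi'))^{p-1}|\xi-\xi'|.$$
The Fortet-Mourier distance $d^p_{FM}(\mu,\nu)$ is the supremum of $\int f\,d(\mu-\nu)$ over this class. We use fewer test functions.

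**Definition 1.** A *$\Lambda$-saddle function* on a convex set $D$ is a function $W:D\times D\to\mathbb R$ that is convex in its first argument, concave in its second, and $\Lambda$-Lipschitz in each. Its *trace* is $\xi\mapsto W(\xi,\xi)$. Let $\operatorname{Sad}(D)$ be the set of traces of $\frac12$-saddle functions on $D$.

For a closed convex set $\Xi\ni0$, let $\operatorname{Sad}^p(\Xi)$ consist of the functions whose restriction to $\Xi\cap B_R$ lies in $R^{p-1}\operatorname{Sad}(\Xi\cap B_R)$ for every $R\ge1$. For laws on $\Xi$, the *saddle distance* is
$$d_S^p(\mu,\nu)=\sup\Big\{\int f\,d(\mu-\nu):f\in\operatorname{Sad}^p(\Xi)\Big\}.$$

The class $\operatorname{Sad}^p(\Xi)$ is convex, increases with $p$, and is invariant under adding constants. It is symmetric, because $-W(v,u)$ is a saddle function whenever $W(u,v)$ is. It contains the convex function $w^p/(2p)$.

Members of $\operatorname{Sad}(D)$ are $1$-Lipschitz. The projection onto $\Xi$ is nonexpansive and fixes the origin, so composing it with a member of $\operatorname{Sad}^p(\Xi)$ gives a member of $\operatorname{Lip}^p$. Hence
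$$d_S^p\le d_{FM}^p.$$

For comparison, suppose that $\mu$ has a bounded density and $\nu$ has $N$ atoms. Testing with the distance to the atoms gives
$$d^p_{FM}(\mu,\nu)\ge cN^{-1/d}.\tag{2}$$

### 2.3. An Assumption on the Dynamics

**Assumption 1.** *We have $\boldsymbol\xi_t=F_t(\boldsymbol\xi_{t-1},\boldsymbol\varepsilon_t)$ with independent innovations and maps $F_t(\cdot,\varepsilon):\Xi_{t-1}\to\Xi_t$. Each coordinate of $F_t(\cdot,\varepsilon)$ is a difference of two convex $\Gamma_t(\varepsilon)$-Lipschitz functions, measurable in $\varepsilon$. Moreover, $|F_t(0,\varepsilon)|\le\Gamma_t(\varepsilon)$ and $\mathbb E\,\Gamma_t(\boldsymbol\varepsilon_t)^q<\infty$ for some $q>p$.*

**Example 1.** The affine processes $F_t(\xi,\varepsilon)=a_t(\varepsilon)+A_t(\varepsilon)\xi$ of [W, Theorem 1] qualify if $a_t$ and $A_t$ have finite $q$-th moments. So does the pair of a geometric price and a demand truncated at zero in [W, Section 6]. The innovations may be discrete, singular, or degenerate.

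Assumption 1 implies that, for some $K_0<\infty$,
$$\int w^q\,dP_t(\zeta)\le K_0\,w(\zeta)^q\qquad\text{for all }t\text{ and }\zeta\in\Xi_{t-1}.\tag{3}$$

## 3. A Sharper Error Bound

Section 3.1 gives the bound under a condition on the value functions. Section 3.2 verifies that condition for convex problems.

### 3.1. A Stability Result Based on Saddle Distances

Suppose that for $t\ge2$ there are $L_t,L_t'\ge0$ with
$$V_t(x,\cdot)\in L_t\operatorname{Sad}^p(\Xi_t)+L_t'\operatorname{Lip}^p\qquad\text{for all }x.\tag{4}$$
Put
$$\rho_t(\zeta)=L_t\,d_S^p(P_t(\zeta),\tilde P_t(\zeta))+L_t'\,d^p_{FM}(P_t(\zeta),\tilde P_t(\zeta)).$$

**Theorem 1.** *Assume (4). For $t<T$, every $x$, and every state $\zeta$ at which $\tilde P_{t+1}$ is defined,*
$$|V_t(x,\zeta)-\tilde V_t(x,\zeta)|\le\sup_y|\mathcal V_t(y,\zeta)-\tilde{\mathcal V}_t(y,\zeta)|\le\sum_{s=t+1}^T\mathbb E\big[\rho_s(\tilde{\boldsymbol\xi}_{s-1})\,\big|\,\tilde{\boldsymbol\xi}_t=\zeta\big].\tag{5}$$

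*Proof.* Both problems have the same feasible set and immediate profit, which gives the first inequality. For the second, write
$$\mathcal V_t(y,\zeta)-\tilde{\mathcal V}_t(y,\zeta)=\int V_{t+1}(y,\cdot)\,d\big(P_{t+1}(\zeta)-\tilde P_{t+1}(\zeta)\big)+\int(V_{t+1}-\tilde V_{t+1})(y,\cdot)\,d\tilde P_{t+1}(\zeta).$$
By (4), the first integral has absolute value at most $\rho_{t+1}(\zeta)$. Backward induction from $V_T=\tilde V_T$ bounds the second. □

For $L_t=0$, this is the bound of [W, Theorem 2]. As there, the order $p$ may vary with the stage. The induction is the usual one for integral probability metrics (Müller 1997, Bozkurt et al. 2024). The improvement comes from showing that one can take $L_t'=0$, and that lattices then converge faster.

### 3.2. Problems Whose Value Functions Are Saddle Traces

**Assumption 2.** *There are convex decision sets $X_t$ in Euclidean spaces and a constant $K$ such that:*

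1. *The map $\mathcal X_t:X_{t-1}\times\Xi_t\rightrightarrows X_t$ has a convex graph and nonempty compact values. It is $K$-Lipschitz in each argument for the Hausdorff distance.*
2. *$\Pi_t(y,\xi)=\hat\Pi_t(y,\xi,\xi)$, where $\hat\Pi_t(y,u,v)$ is convex in $u$ and jointly concave in $(y,v)$. For every $R\ge1$, it is $KR^{p-1}$-Lipschitz in each argument on $X_t\times(\Xi_t\cap B_R)^2$.*

**Example 2.** Consider the linear problems of [W, Theorem 5], with profit $\langle\pi_t(\xi),y\rangle$, constraints $A_ty\le T_tx+R_t\xi$, bounded decision sets, and relatively complete recourse. Part 1 follows from the error bound of Hoffman (1952). If $\pi_t$ is affine, part 2 holds with $p=2$ and $\hat\Pi_t=\langle\pi_t(u),y\rangle$.

**Theorem 2.** *Under Assumptions 1 and 2, condition (4) holds with $L_t'=0$. The constants $L_t$ depend only on $d,T,p,K$ and the $p$-th moments of the $\Gamma_s$.*

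The proof runs two copies of the process with common noise, one for the objective and one for the constraints. A separation of this kind within one stage appears in [W]. The correction for nonlinear dynamics follows ideas of Hartman (1959) and Kuhn (2005).

*Proof.* Let $g_t$ be the sum of the $2d$ convex functions in Assumption 1. Suppress $\varepsilon$. For $u_\lambda=\lambda u+(1-\lambda)u'$ with $\lambda\in[0,1]$,
$$|\lambda F_t(u)+(1-\lambda)F_t(u')-F_t(u_\lambda)|\le\lambda g_t(u)+(1-\lambda)g_t(u')-g_t(u_\lambda).\tag{6}$$
Replace $\Gamma_t$ by a power of two comparable to $\max(1,\Gamma_t)$. We may then assume that $\Gamma_t\ge1$, that $F_t$ and $g_t$ are $\Gamma_t$-Lipschitz, and that $|F_t|\le\Gamma_tw$.

For $R\in\{1,2,4,\dots\}$ we construct $W_{t,R}(x,u,v)$ on $X_{t-1}\times(\Xi_t\cap B_R)^2$ with three properties:

- it is convex in $u$ and jointly concave in $(x,v)$;
- it is $\ell_tR^{p-1}$-Lipschitz in each argument;
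- $W_{t,R}(x,\xi,\xi)=V_t(x,\xi)$.

For $t=T$ put $\mathcal W=0$ and $\ell_{T+1}=0$. For $t<T$, omit the index $t+1$ on $F,g,\Gamma$ and put
$$\mathcal W(y,u,v)=\mathbb E\big[W_{t+1,R\Gamma}(y,F(u),F(v))+\ell_{t+1}(R\Gamma)^{p-1}(g(u)-g(v))\big].$$
By (6) and the Lipschitz property of $W_{t+1,R\Gamma}$, the integrand is convex in $u$ and concave in $(y,v)$. It is $2\ell_{t+1}R^{p-1}\Gamma^p$-Lipschitz in each argument. At $u=v=0$ it equals $V_{t+1}(y,F(0))=O(\Gamma^p)$, so it is integrable. Also $\mathcal W(y,\xi,\xi)=\mathcal V_t(y,\xi)$.

Now set
$$W_{t,R}(x,u,v)=\max_{y\in\mathcal X_t(x,v)}\{\hat\Pi_t(y,u,v)+\mathcal W(y,u,v)\}.$$
This is a maximum of convex functions of $u$. It is concave in $(x,v)$ because the graph of $\mathcal X_t$ is convex. The Lipschitz property holds with
$$\ell_t=(1+K)(K+2\ell_{t+1}\mathbb E\,\Gamma^p),$$
and the third property follows from (1). Rounding an arbitrary $R\ge1$ up to a power of two gives (4) with $L_t=2^p\ell_t$. □

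## 4. Building Lattices with Small Saddle Distance

Section 4.1 finds regions on which a saddle trace is nearly affine and shows that few of them are small. Section 4.2 turns this into an estimate for a given node set. Section 4.3 applies the estimate stage by stage.

### 4.1. The Geometry of Saddle Traces

For a saddle function $W$ on $\mathbb R^d$, define
$$\phi_z^W(h)=\Delta_h[W(\cdot,z)](z)-\Delta_h[W(z,\cdot)](z).$$
This is a sum of two nonnegative terms. It is convex and even in $h$, vanishes at $h=0$, and is additive in $W$.

Its sublevel sets play the role of Macbeath regions of a convex body (Ewald et al. 1970). Counting such regions through polarity and volume products is an idea of Arya et al. (2022). The antisymmetric function in the next proof is of the type studied by Krauss (1985).

We use three classical facts about convex bodies in $\mathbb R^d$ (Schneider 2014):

- A symmetric body $M$ admits a centered ellipsoid $E$ with $E\subseteq M\subseteq\sqrt dE$.
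- Its polar satisfies $\operatorname{vol}(M)\operatorname{vol}(M^\circ)\ge c(d)$.
- A body $G$ with centroid $a$ contains $a+(G-G)/(d+1)$.

**Lemma 1.** *Let $W$ be a $\Lambda$-saddle function on $\mathbb R^d$ and let $\delta>0$. Suppose that every set $M_z=\{h:\phi^W_z(h)\le\delta\}$ is bounded.*

1. *If $y\in z+\frac1{32}M_z$, then $\frac1{16}M_z\subseteq M_y\subseteq16M_z$.*
2. *For every bounded set $A$ and $\gamma\in(0,1]$, there are finitely many $z_j\in A$ such that the sets $z_j+\gamma M_{z_j}$ cover $A$ and*
$$\sum_j\frac1{\operatorname{vol}(M_{z_j})}\le C(d,\gamma)\Big(\frac\Lambda\delta\Big)^d.$$

*Proof.* Put $H(z,y)=W(y,z)-W(z,y)$. This function is antisymmetric, concave in $z$, and convex and $2\Lambda$-Lipschitz in $y$. We have $\phi^W_z(h)=H(z,z+h)+H(z,z-h)$.

For part 1, translate so that $z=0$. Let $y,h\in M_0$, and put
$$b(y)=H(y,h)+H(y,-h)-2H(y,0)\ge0.$$
Concavity and antisymmetry give
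$$b(y)+b(-y)\le2\phi_0^W(h)+2\phi_0^W(y)\le4\delta.$$
Thus, on $M_0$, the convex function $H(y,\cdot)$ exceeds a supporting affine function at $0$ by at most $4\delta$. For $y,h\in\frac12M_0$ it follows that $\phi_y^W(h)\le8\delta$, so $h/8\in M_y$. Hence $y\in z+\frac12M_z$ implies $\frac1{16}M_z\subseteq M_y$. If $y\in z+\frac1{32}M_z$, then $z\in y+\frac12M_y$, and the other inclusion follows by symmetry.

For part 2, let $\beta=\gamma/257$. Choose a maximal family $z_j\in A$ for which the sets $z_j+\beta M_j$ are disjoint, where $M_j=M_{z_j}$. The family is finite because every $M_z$ contains $B_{\delta/(4\Lambda)}$. For $z\in A$, the set $z+\beta M_z$ meets some $z_j+\beta M_j$. Part 1 at a common point gives $M_z\subseteq256M_j$, so $z\in z_j+\gamma M_j$.

To bound the sum, consider the $\delta$-subdifferentials
$$G_j=\{a:H(z_j,y)\ge\langle a,y-z_j\rangle-\delta\text{ for all }y\}\subseteq B_{2\Lambda}.$$
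Antisymmetry implies
$$\langle a'-a,z_i-z_j\rangle\le2\delta\qquad(a\in G_i,\ a'\in G_j).\tag{7}$$

The support function of $G_j$ at $h$ is $\inf_{s>0}(H(z_j,z_j+sh)+\delta)/s$ (Rockafellar 1970, Section 23). Take a subgradient $a^0$ of $H(z_j,\cdot)$ at $z_j$ and a boundary point $h$ of $M_j$. The convex function
$$e(s)=H(z_j,z_j+sh)-s\langle a^0,h\rangle$$
is nonnegative, with $e(0)=0$ and $e(1)+e(-1)=\delta$. After possibly replacing $h$ by $-h$, we have $e(1)\ge\delta/2$. Then $(e(s)+\delta)/s\ge\delta/2$ for all $s>0$. Since $a^0\in G_j$, the support function of $G_j-G_j$ at $\pm h$ is at least $\delta/2$.

Therefore $G_j-G_j\supseteq\frac\delta2M_j^\circ$. With $a_j$ the centroid of $G_j$, we obtain
$$a_j+2G_j'\subseteq G_j,\qquad G_j'=\frac{\delta}{4(d+1)}M_j^\circ.$$

We claim that the sets $a_j+G_j'$ have bounded overlap. Fix a point $a$, and let $I$ index those that contain it. For $i,j\in I$ we have $a\in G_i$ and $a+G_j'\subseteq G_j$. By (7), $z_i-z_j\in8(d+1)M_j$. The set $Z=\operatorname{conv}\{z_i-z_k:i,k\in I\}$ therefore lies in $16(d+1)M_j$ for every $j\in I$.

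With $s=\beta/(16(d+1))$, the sets $z_j+sZ$, $j\in I$, are disjoint and lie in one translate of $(1+s)Z$. Comparing volumes in the span of $Z$ gives $|I|\le(1+1/s)^d$.

Consequently, $\sum_j\operatorname{vol}(G_j')\le C\Lambda^d$. The volume product inequality finishes the proof. □

The function $\phi^W$ does not control the second differences of the trace. For instance, it vanishes for $W(u,v)=\langle u,v\rangle$. The next lemma repairs this at a logarithmic cost. It combines a Marchaud-type summation over scales with the log-Laplace smoothing behind the entropic barrier (Bubeck and Eldan 2019).

We need two facts. Marginals of log-concave functions are log-concave (Prékopa 1973). By the lemma of Borell (1974), there is a universal $c_0\in(0,1]$ such that every real log-concave random variable $Y$ satisfies
$$\mathbb EY^2\le c_0\quad\Longrightarrow\quad\log\mathbb E\cosh Y\le1.\tag{8}$$

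**Lemma 2.** *Let $f$ be the trace of a $1$-saddle function $W$ on $\mathbb R^d$. Let $\delta\in(0,\frac14]$ and $\lambda=\log(1/\delta)$. There is a $C_1\lambda$-saddle function $\bar W$ on $\mathbb R^d$ such that every $\phi_z^{\bar W}$ has bounded sublevel sets and, for $z\in B_2$,*
$$\phi_z^{\bar W}(h)\le\delta\quad\Longrightarrow\quad|h|\le\sqrt\delta\ \text{ and }\ |\Delta_hf(z)|\le C_1\lambda^2\delta.$$
*The constant $C_1\ge3$ depends only on $d$.*

*Proof.* We first compare two scales. Fix $z,h$, and put $k(s,r)=W(z+sh,z+rh)$ on $[-2,2]^2$. Let $\phi=\phi_z^W(2h)$ and
$$b(r)=k(2,r)+k(-2,r)-2k(0,r)\ge0.$$
Concavity in $r$ gives
$$b(r)+b(-r)\le2[k(2,0)+k(-2,0)-k(0,2)-k(0,-2)]=2\phi.$$
Hence each convex function $k(\cdot,r)$ is within $2\phi$ of its chord. The same holds for each $k(s,\cdot)$. Thus $k$ is within $4\phi$ of its bilinear interpolant at the four corners.

On the diagonal, that interpolant is a quadratic polynomial. The operator $\Delta_{2h}-4\Delta_h$ annihilates quadratics and has coefficients $1,-4,6,-4,1$. Therefore
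$$|\Delta_{2h}f(z)-4\Delta_hf(z)|\le64\phi_z^W(2h).$$
Iterating and using that $f$ is $2$-Lipschitz, we obtain
$$|\Delta_hf(z)|\le64\sum_{i=1}^m4^{-i}\phi_z^W(2^ih)+4\cdot2^{-m}|h|.\tag{9}$$
Take $m=\lceil\log_4(1/\delta)\rceil$ and $\theta_i=4^i\delta$.

Next we smooth $W$ at each level $\theta_i$. Define
$$\Psi(a,v)=\max_{y\in B_4}\{\langle a,y\rangle-W(y,v)\},$$
$$W_i(u,v)=\theta_i\log\int_{B_1}\exp\Big(\frac{\langle a,u\rangle-\Psi(a,v)}{\theta_i}\Big)\frac{da}{\operatorname{vol}(B_1)}.$$
The function $W_i$ is convex in $u$ and $1$-Lipschitz in each argument. Since $\Psi$ is jointly convex, Prékopa's theorem shows that $W_i$ is concave in $v$.

For $u\in B_4$, the function $a\mapsto\langle a,u\rangle-\Psi(a,v)$ is $8$-Lipschitz. Its maximum on $B_1$ is $W(u,v)$, attained at a subgradient $a^*$ of $W(\cdot,v)$ at $u$. Restricting the integral to $(1-\delta)a^*+\delta B_1$ gives
$$0\le W(u,v)-W_i(u,v)\le16\delta+d\lambda\theta_i\le C\lambda\theta_i\qquad(u\in B_4).\tag{10}$$

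Construct $W_i'$ in the same way from $W'(u,v)=-W(v,u)$. Let $\varrho(u)=|u|^2$ on $B_4$ and $\varrho(u)=8|u|-16$ elsewhere. Set
$$\bar W(u,v)=\varrho(u)+\frac4{c_0}\sum_{i=1}^m(W_i+W_i')(u,v).$$
This is a $C\lambda$-saddle function. The term $\varrho$ makes the sublevel sets bounded.

Suppose $z\in B_2$ and $\phi_z^{\bar W}(h)\le\delta$. Then $\Delta_h\varrho(z)\le\delta$, so $|h|\le\sqrt\delta$ and $z\pm2^ih\in B_4$ for $i\le m$.

Let $a,a'$ be independent, with the log-concave density proportional to the integrand of $W_i(z,z)$. The variable $Y=\langle a-a',h\rangle/\theta_i$ is symmetric and log-concave, and
$$\Delta_{sh}[W_i(\cdot,z)](z)=\theta_i\log\mathbb E\cosh(sY).$$
At $s=1$, the left side is at most $c_0\delta/4$. Since $\cosh Y\ge1+Y^2/2$, this gives $\mathbb EY^2\le c_04^{-i}$. By (8), the left side is at most $\theta_i$ at $s=2^i$.

Now (10) yields $\Delta_{2^ih}[W(\cdot,z)](z)\le C\lambda\theta_i$. The same argument applies to $W'$, so $\phi_z^W(2^ih)\le C\lambda4^i\delta$. Substitution in (9) proves the lemma. □

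### 4.2. Quantization on a Shared Set of Nodes

A *cap* is the intersection of an ellipsoid contained in $B_2$ with a closed halfspace. The following estimate depends only on the product of volume and probability of the caps that miss the nodes.

**Theorem 3.** *Let $\mu$ be a probability measure on a compact convex set $D\subseteq B_1$, and let $Z\subseteq B_2$ be finite and nonempty. Suppose that $\kappa>0$ satisfies*
$$\operatorname{vol}(Q)\,\mu(Q)\le\kappa\qquad\text{for every cap }Q\text{ disjoint from }Z.$$
*If $f\in\operatorname{Sad}(D)$ is nonpositive on the projection of $Z$ onto $D$, then*
$$\int f\,d\mu\le C(d)\,\kappa^{1/d}\log^4(e+1/\kappa).$$

*Proof.* Since $f\le2$ on $D$, we may assume $\delta_0=\kappa^{1/d}\le\frac14$. Extend the saddle function $W$ of $f$ to $\mathbb R^d$ by
$$\hat W(u,v)=\min_{u'\in D}\max_{v'\in D}\big\{W(u',v')+\tfrac12|u-u'|-\tfrac12|v-v'|\big\}.$$
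This extension is convex in $u$ and $\frac12$-Lipschitz in each argument. By the minimax theorem the two operations commute, so it is also concave in $v$.

The trace of $\hat W(u,v)-\operatorname{dist}(v,D)$ equals $f$ on $D$ and is nonpositive on $Z$. After multiplying by $2/3$, we may thus assume that $f$ is the trace of a $1$-saddle function on $\mathbb R^d$ and that $f\le0$ on $Z$.

Let $\lambda_0=\log(1/\delta_0)$. For $\delta\in[\delta_0,\frac14]$, put
$$\omega=dC_1\lambda_0^2\delta,\qquad A_\delta=\{z\in D:f(z)\ge3\omega\}.$$
Apply Lemma 1 to $A_\delta$ and the function $\bar W$ of Lemma 2, with $\gamma=1/(32d^{3/2})$. The circumradius of a regular simplex is $d$ times its inradius. Hence there are ellipsoids $E_j$ centered at $z_j$ and simplices $\Sigma_j$ with
$$z_j+\gamma M_j\subseteq E_j\subseteq\Sigma_j\subseteq z_j+\tfrac1{32}M_j\subseteq B_2.$$
If $y\pm h\in\Sigma_j$, then $h\in\frac1{32}M_j\subseteq M_y$ by Lemma 1. Lemma 2 gives $|\Delta_hf(y)|\le\omega/d$.

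Let $l_j$ be the affine interpolant of $f$ at the vertices of $\Sigma_j$. We claim that $|f-l_j|\le\omega$ on $\Sigma_j$. On any segment in $\Sigma_j$, choose a point where the deviation of $f$ from its chord has its largest absolute value $b$. The second difference that reaches the nearer endpoint gives $2b\le b+\omega/d$, so $b\le\omega/d$. Every point of a $k$-dimensional face lies on a segment from a vertex to a $(k-1)$-dimensional face. Induction on $k$ proves the claim.

The cap $Q_j=E_j\cap\{l_j\ge2\omega\}$ contains $A_\delta\cap E_j$. It contains the center $z_j$, so it has at least half the volume of $E_j$. It misses $Z$, because $f\ge\omega$ on it. Therefore
$$\mu(A_\delta)\le\sum_j\frac{2\kappa}{\operatorname{vol}(E_j)}\le C\Big(\frac{\lambda_0\delta_0}\delta\Big)^d.$$
Since $\mu(A_\delta)\le1$, we also have $\mu(A_\delta)\le C\lambda_0\delta_0/\delta$. The set $A_{1/4}$ is empty, so integration over the levels gives
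$$\int f\,d\mu\le3dC_1\lambda_0^2\Big(\delta_0+\int_{\delta_0}^{1/4}\mu(A_\delta)\,d\delta\Big)\le C\lambda_0^4\delta_0.\qquad\square$$

Caps have Vapnik-Chervonenkis dimension bounded in terms of $d$. The $\varepsilon$-net theorem (Haussler and Welzl 1987, Blumer et al. 1989) therefore gives the following. For every probability measure $\nu$ and $n\ge2$, some set of at most $n$ points meets every cap with $\nu(Q)>C(d)\log n/n$. A sample from $\nu$ has this property with positive probability.

To treat unbounded data, split $\Xi$ into the shells
$$D_0=\Xi\cap B_1,\qquad D_j=\Xi\cap(B_{2^j}\setminus B_{2^{j-1}})\quad(j\ge1).$$

**Lemma 3.** *Let $n\ge2$, and let $\nu_j$ be probability measures on $\Xi\cap B_{2^j}$ for $0\le j\le J$. There is a set $\mathcal N\subseteq\Xi\cap B_{2^J}$ of at most $1+2n(J+1)$ points with the following property. If a law $\mu$ on $\Xi$ has finite $p$-th moment and satisfies $\mu|_{D_j}\le\gamma_j\nu_j$ for all $j\le J$, then some law $\tilde\mu$ on $\mathcal N$ satisfies*
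$$d_S^p(\mu,\tilde\mu)\le C(d)\frac{\log^6n}{n^{2/d}}\sum_{j=0}^J2^{jp}\mu(D_j)^{1-1/d}\gamma_j^{1/d}+\int_{|\xi|>2^J}w^p\,d\mu.\tag{11}$$

*Proof.* For each $j$, rescale space by $2^{-j}$. Let $Z_j$ be the union of an $n$-point net for the rescaled $\nu_j$ and an $n$-point net for the uniform law on $B_2$. Let $\mathcal N$ consist of the origin and the projections of the sets $2^jZ_j$ onto $\Xi\cap B_{2^j}$.

The laws on $\mathcal N$ form a compact simplex, and $\operatorname{Sad}^p(\Xi)$ is convex. The minimax theorem gives
$$\min_{\tilde\mu}d_S^p(\mu,\tilde\mu)=\sup_{f\in\operatorname{Sad}^p(\Xi)}\Big\{\int f\,d\mu-\max_{\mathcal N}f\Big\}.$$
It thus suffices to bound $\int f\,d\mu$ when $f\le0$ on $\mathcal N$. Since $f(0)\le0$, we have $f\le w^p$, which accounts for the last term of (11).

If $\mu(D_j)>0$, apply Theorem 3 to $z\mapsto2^{-jp}f(2^jz)$ on $2^{-j}\Xi\cap B_1$ and to the rescaled conditional law $\mu(\cdot\mid D_j)$. The two nets allow the choice
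$$\kappa=C\frac{\gamma_j}{\mu(D_j)}\Big(\frac{\log n}n\Big)^2.$$
As $\gamma_j\ge\mu(D_j)$, we have $\log(e+1/\kappa)\le C\log n$. Multiplying the resulting estimate by $2^{jp}\mu(D_j)$ and summing proves (11). □

### 4.3. The Number of Nodes per Stage

For a lattice, write
$$\mathcal D=\sum_{t=2}^T\mathbb E\,d_S^p\big(P_t(\tilde{\boldsymbol\xi}_{t-1}),\tilde P_t(\tilde{\boldsymbol\xi}_{t-1})\big).$$
By Theorem 1, every problem satisfying (4) with $L_t'=0$ has error at most $\mathcal D\max_tL_t$.

We call the kernels *dominated* if, for every $t$ and $s\ge1$, there are $s'\ge0$ and a measure $\nu$ on $\Xi_t$ with
$$\int w^s\,d\nu<\infty,\qquad P_t(\zeta)\le w(\zeta)^{s'}\nu\quad\text{for all }\zeta\in\Xi_{t-1}.\tag{12}$$
This holds for uniformly bounded densities on compact state spaces. It also holds for linear autoregressions with nondegenerate Gaussian noise, whose density at $\eta$ is at most $Cw(\zeta)^{s'}w(\eta)^{-s'}$ with $s'=s+d+1$.

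**Theorem 4.** *Let $\tau\in(0,\frac12]$.*

1. *If (3) holds with $q>p$, there is a lattice with*
$$\mathcal D\le C\tau\log^7(1/\tau),\qquad|\mathcal N_t|\le C\tau^{-d(1-2^{1-t})}\log(1/\tau).$$
*Here $C$ depends only on $d,T,p,q,K_0$ and $|\xi_1|$.*

2. *If the kernels are dominated, the same bound on $\mathcal D$ holds with $|\mathcal N_t|\le C\tau^{-d/2}\log(1/\tau)$ in every stage. Here $C$ may depend on the process and on $p$, but not on $\tau$.*

*Proof.* Write $\lambda=\log(1/\tau)$. For part 1, put
$$n_t=\big\lceil\tau^{-d(1-2^{1-t})}\big\rceil,\qquad J_t=\lceil\log_2w(\xi_1)\rceil+(t-1)\Big\lceil\frac{\log_2(1/\tau)}{q-p}\Big\rceil.$$
Suppose $\mathcal N_{t-1}\subseteq B_{2^{J_{t-1}}}$ has been built and has $M\le C\lambda n_{t-1}$ nodes. Let $\nu_j$ be the average of the conditional laws $P_t(\zeta)(\cdot\mid D_j)$ over the nodes $\zeta$ for which $D_j$ has positive probability. If there are none, choose $\nu_j$ arbitrarily.

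Lemma 3, with $n=n_t$ and $J=J_t$, gives a set $\mathcal N_t$ of at most $C\lambda n_t$ nodes. For $\mu=P_t(\zeta)$ we may take $\gamma_j=M\mu(D_j)$, and we let $\tilde P_t(\zeta)$ be the resulting law.

The choice of $n_t$ gives $M/n_t^2\le C\lambda\tau^d$. By (3), the first term of (11) is therefore at most
$$C\lambda^6\Big(\frac M{n_t^2}\Big)^{1/d}\int w^p\,dP_t(\zeta)\le C\tau\lambda^7w(\zeta)^p.$$
The second is at most $K_02^{-J_t(q-p)}w(\zeta)^q\le K_0\tau w(\zeta)^p$.

Since $w^p/(2p)$ is a test function and $\tau\lambda^7$ is bounded, we also get $\int w^p\,d\tilde P_t(\zeta)\le Cw(\zeta)^p$. The $p$-th moments of the lattice are thus bounded independently of $\tau$. Taking expectations and summing proves part 1.

For part 2, define orders backward from $p_T=p$. Apply (12) with $s=p_t+1$ and put $p_{t-1}=\max(p,s')$. Use Lemma 3 with order $p_t$ and
$$n=\lceil\tau^{-d/2}\rceil,\qquad J=\lceil\log_2(1/\tau)\rceil,\qquad\nu_j=\nu(\cdot\mid D_j),$$
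choosing $\nu_j$ arbitrarily on null shells. For $\mu=P_t(\zeta)$, take $\gamma_j=w(\zeta)^{p_{t-1}}\nu(D_j)\ge\mu(D_j)$. We obtain, for every $\zeta\in\Xi_{t-1}$, a law $\tilde P_t(\zeta)$ on $\mathcal N_t$ with
$$d_S^{p_t}(P_t(\zeta),\tilde P_t(\zeta))\le C\tau\lambda^7w(\zeta)^{p_{t-1}},\qquad\int w^{p_t}\,d\tilde P_t(\zeta)\le Cw(\zeta)^{p_{t-1}}.\tag{13}$$
The second inequality follows from the first and (12) by testing with $w^{p_t}/(2p_t)$. Since $d_S^p\le d_S^{p_t}$, we conclude as before. □

The recursion behind part 1 is $n_t\approx\sqrt{n_{t-1}\tau^{-d}}$. Sharing nodes makes the size of a stage grow only with the square root of the size of the preceding stage.

**Corollary 1.** *Suppose Assumption 1 holds, and let*
$$\alpha=\frac1{d\,(1-2^{1-T})}.$$
*For every $N\ge2$ there is a lattice with at most $N$ nodes per stage such that, for all problems satisfying Assumption 2 with a given $K$,*
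$$|V_1(x_0,\xi_1)-\tilde V_1(x_0,\xi_1)|\le CN^{-\alpha}\log^9N.$$
*For dominated kernels, $\alpha$ may be replaced by $2/d$. The constant is independent of $N$ and of the dimension of the decisions.*

*Proof.* Combine Theorems 1, 2 and 4 with $\tau=(C'\log N/N)^\alpha$ for a large constant $C'$, and use $\alpha\le2$. The dominated case is the same with exponent $2/d$. Bounded values of $N$ are covered by a one-node lattice and a larger constant. □

Both exponents exceed $1/d$. By (2), no lattice attains these rates in the Fortet-Mourier bound when $\boldsymbol\xi_2$ has a bounded density.

## 5. Out-of-sample Performance of Lattice Policies

By (5), an optimal first-stage decision of the lattice problem loses at most twice the error bound when followed by optimal recourse. For dominated kernels, the same order of accuracy holds for an entire policy.

In this case (13) supplies weights on $\mathcal N_t$ for every state $\zeta$, not only for nodes. The distance in (13) is Borel in $\zeta$ and continuous in the weights, since it is dominated by the Fortet-Mourier metric. After doubling $C$, a measurable choice is obtained by taking the first rational probability vector that satisfies the distance bound. This defines
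$$\tilde{\mathcal V}_t(y,\zeta)=\int\tilde V_{t+1}(y,\cdot)\,d\tilde P_{t+1}(\zeta)$$
for all $\zeta\in\Xi_t$, using only value functions stored at nodes.

**Theorem 5.** *Let Assumptions 1 and 2 hold, let the kernels be dominated, and take the lattice of Theorem 4(2) with these weights. Let a measurable nonanticipative policy choose $x_t$ to maximize $\Pi_t(\cdot,\boldsymbol\xi_t)+\tilde{\mathcal V}_t(\cdot,\boldsymbol\xi_t)$ over $\mathcal X_t(x_{t-1},\boldsymbol\xi_t)$. Then*
$$V_1(x_0,\xi_1)-\mathbb E\sum_{t=1}^T\Pi_t(x_t,\boldsymbol\xi_t)\le C\tau\log^7(1/\tau).$$

*Proof.* Theorems 1 and 2 and (13) give
$$\sup_y|\mathcal V_t(y,\zeta)-\tilde{\mathcal V}_t(y,\zeta)|\le C\tau\log^7(1/\tau)\,w(\zeta)^{p_t}.$$
Hence $V_t(x_{t-1},\boldsymbol\xi_t)-\Pi_t(x_t,\boldsymbol\xi_t)-\mathcal V_t(x_t,\boldsymbol\xi_t)$ is at most twice this bound at $\zeta=\boldsymbol\xi_t$. All three terms grow at most polynomially in the data, by Assumption 2 and the proof of Theorem 2. The process has all moments by (12). We may therefore take expectations and sum over $t$, and the value functions telescope. □

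## 6. A Matching Lower Bound

We now show that the node counts in Theorem 4(1) are necessary. In the example, the size of each increment equals the resolution required in the preceding stage. The test problem asks the decision maker to simulate a lattice path, in the spirit of the comparison of experiments of Blackwell (1953).

**Theorem 6.** *Let $\tau\in(0,1)$ and $\sigma_t=\tau^{1-2^{1-t}}$. On $\Xi_t=\mathbb R^d$, consider the random walk*
$$\xi_1=0,\qquad\boldsymbol\xi_t=\boldsymbol\xi_{t-1}+\sigma_{t-1}U_t,$$
*where the $U_t$ are independent and uniform on $[-1,1]^d$. Suppose a lattice satisfies*
$$|\mathcal N_t|\le\tfrac12(2T)^{-dT}\tau^{-d(1-2^{1-t})}\qquad\text{for some }t\ge2.\tag{14}$$
*Then there is a fixed-recourse linear problem, with randomness only in the right-hand side, for which $|V_1-\tilde V_1|\ge\tau/32$. Its value functions $V_s$ are concave and $\sqrt d$-Lipschitz in $\xi$, so (4) holds with $L_s=2\sqrt d$ and $L_s'=0$.*

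*Proof.* The $\sigma_s$ decrease from $\sigma_1=1$ and satisfy $\sigma_s^2=\tau\sigma_{s-1}$. Define $\psi_s(r)=\sum_{i=1}^d\eta_s(r_i)$, where
$$\eta_s(a)=\begin{cases}a^2/(4\sigma_{s-1}),&|a|\le2\sigma_{s-1},\\ |a|-\sigma_{s-1},&\text{otherwise.}\end{cases}$$
This function is convex and $\|\nabla\psi_s\|_\infty\le1$. For $\|r\|_\infty\le\sigma_{s-1}$ and every $e$,
$$\psi_s(r+e)\ge\psi_s(r)+\langle\nabla\psi_s(r),e\rangle+\frac\tau4\mathbb 1\{\|e\|_\infty>\sigma_s\}.\tag{15}$$
Indeed, $\eta_s$ is quadratic within distance $\sigma_s$ of each $r_i$, and its gap above a tangent grows with the distance.

We define two cost minimization problems. In both, the constraints $z_s=\xi_s$ and $r_s=\xi_s-z_{s-1}$ record the current increment.

*Problem A.* In stage $s\ge2$, also choose a probability vector $\pi_s$ on $\mathcal N_{s-1}\times\mathcal N_s$. Its first marginal must equal the second marginal of $\pi_{s-1}$, or the unit mass at the root if $s=2$. The cost is
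$$\sum_{a,b}\pi_s(a,b)\psi_s(b-a)+\Big\|r_s-\sum_{a,b}\pi_s(a,b)(b-a)\Big\|_1.$$

*Problem B.* The cost is $\hat\psi_s(r_s)$, where $\hat\psi_s$ is a maximum of finitely many tangents of $\psi_s$ that is uniformly within $\tau/(32T)$ of $\psi_s$.

With epigraph variables, both are linear problems of the stated form. Under the random walk, future increments are independent of the current state. Thus $\xi_s$ affects the optimal cost only through the current cost term in $r_s$. That term is $\sqrt d$-Lipschitz, and partial minimization preserves convexity. Changing signs gives the stated properties of $V_s$.

Let $A,B$ be the optimal costs under the random walk, and $\tilde A,\tilde B$ those on the lattice. On the lattice, one may put $\pi_s$ on the observed transition. Hence
$$\tilde A\le\sum_{s=2}^T\mathbb E\,\psi_s(\tilde{\boldsymbol\xi}_s-\tilde{\boldsymbol\xi}_{s-1})\le\tilde B+\frac\tau{32}.\tag{16}$$

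Now take any nonanticipative policy for Problem A under the random walk. Using independent auxiliary randomness, start at $Y_1=0$ and draw $Y_s$ from the normalized row $\pi_s(Y_{s-1},\cdot)$. Given $U=(U_2,\dots,U_T)$, the pair $(Y_{s-1},Y_s)$ has law $\pi_s$. Moreover, $U_s$ is independent of the earlier innovations and of $Y_1,\dots,Y_{s-1}$, taken together.

Put $e_s=Y_s-Y_{s-1}-r_s$, and let $\Omega_0$ be the event that $\|e_s\|_\infty\le\sigma_s$ for all $s$. The cost in stage $s$ equals
$$\mathbb E[\psi_s(r_s+e_s)\mid U]+\|\mathbb E[e_s\mid U]\|_1.$$
The second term absorbs the linear term in (15). The expected total cost is therefore at least
$$\sum_{s=2}^T\mathbb E\,\psi_s(r_s)+\frac\tau4\big(1-\mathbb P(\Omega_0)\big).\tag{17}$$

Fix the stage $t$ in (14) and a node $y\in\mathcal N_t$. On $\Omega_0\cap\{Y_t=y\}$, for every $2\le s\le t$,
$$\|y-Y_{s-1}-\sigma_{s-1}U_s\|_\infty=\Big\|e_s+\sum_{s<j\le t}(r_j+e_j)\Big\|_\infty\le2T\sigma_s.$$
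Given the past before $U_s$, the left side is at most $2T\sigma_s$ with probability at most $(2T\sigma_s/\sigma_{s-1})^d$. Successive conditioning and summation over $y$ give
$$\mathbb P(\Omega_0)\le|\mathcal N_t|(2T)^{dT}\sigma_t^d\le\tfrac12.$$

By (17), $A\ge B-\tau/32+\tau/8$. Together with (16), this yields
$$(A-\tilde A)+(\tilde B-B)\ge\tau/16.$$
One of the two problems therefore has error at least $\tau/32$. □

To state the resulting minimax rate, define
$$\mathcal E(N)=\sup_{\boldsymbol\xi}\ \inf_{\tilde{\boldsymbol\xi}}\ \sup_{\text{problems}}|V_1-\tilde V_1|.$$
The outer supremum is over random walks from the origin with independent, not necessarily identically distributed, increments in $[-1,1]^d$. The infimum is over lattices with at most $N$ nodes per stage. The inner supremum is over problems satisfying (4) with $L_t=1$ and $L_t'=0$.

**Corollary 2.** *For $T\ge2$, $N\ge2$ and $\alpha=1/(d(1-2^{1-T}))$,*
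$$cN^{-\alpha}\le\mathcal E(N)\le CN^{-\alpha}\log^9N,$$
*where $c$ and $C$ depend only on $d,T,p$.*

*Proof.* These walks satisfy (3) with $q=p+1$ and a common constant. Theorems 1 and 4(1) give the upper bound. For the lower bound, choose $\tau$ with $N=\frac12(2T)^{-dT}\tau^{-1/\alpha}$. Apply Theorem 6 at $t=T$ and divide the costs by $2\sqrt d$. □

**Remark 1.** Remark 2 of [W] raises the question of how to distribute nodes over the stages, and observes that larger Lipschitz constants favor the early ones. For a fixed horizon and high accuracy, Theorems 4 and 6 give the worst-case answer up to logarithms. Later stages need more nodes, and the Lipschitz constants do not affect the exponents.

## 7. Conclusion

Under Assumptions 1 and 2, the saddle distance can replace the Fortet-Mourier metric in the stability bound for Markovian stochastic programs. The resulting lattice exponent is $1/(d(1-2^{1-T}))$, and it is optimal in the worst case over the noise. It approaches $1/d$ for long horizons because increments may be concentrated at ever finer scales. Dominated kernels exclude this behavior and give the exponent $2/d$ for every horizon.

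Two questions remain open: whether the logarithmic factors can be removed, and whether transition probabilities with these guarantees can be computed efficiently from samples.

## References

R. Arya, S. Arya, G.D. da Fonseca, and D.M. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. *ACM Transactions on Algorithms*, 18(4), 2022.

D. Belomestny and J. Schoenmakers. Weighted mesh algorithms for general Markov decision processes: Convergence and tractability. arXiv:2407.00388, 2024.

D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24, 1953.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M.K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36(4), 1989.

C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik*, 12, 1974.

B. Bozkurt, A. Mahajan, A. Nayyar, and Y. Ouyang. Model approximation in MDPs with unbounded per-step cost. arXiv:2402.08813, 2024.

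S. Bubeck and R. Eldan. The entropic barrier: Exponential families, log-concave geometry, and self-concordance. *Mathematics of Operations Research*, 44(1), 2019.

G. Ewald, D.G. Larman, and C.A. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika*, 17, 1970.

K. Frauendorfer. Barycentric scenario trees in convex multistage stochastic programming. *Mathematical Programming*, 75, 1996.

P. Hartman. On functions representable as a difference of convex functions. *Pacific Journal of Mathematics*, 9, 1959.

D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

H. Heitsch, W. Römisch, and C. Strugarek. Stability of multistage stochastic programs. *SIAM Journal on Optimization*, 17(2), 2006.

R. Henrion and W. Römisch. Problem-based optimal scenario generation and reduction in stochastic programming. *Mathematical Programming*, 191, 2022.

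A.J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.

C. Katscher, E. Novak, and K. Petras. Quadrature formulas for multivariate convex functions. *Journal of Complexity*, 12, 1996.

A. Kiszka and D. Wozabal. A stability result for linear Markovian stochastic optimization problems. *Mathematical Programming*, 191, 2022.

E. Krauss. A representation of maximal monotone operators by saddle functions. *Revue Roumaine de Mathématiques Pures et Appliquées*, 30, 1985.

D. Kuhn. *Generalized Bounds for Convex Multistage Stochastic Programs*. Springer, 2005.

V. Lemaire, T. Montes, and G. Pagès. New weak error bounds and expansions for optimal quantization. arXiv:1903.10330, 2019.

A. Müller. How does the value function of a Markov decision process depend on the transition probabilities? *Mathematics of Operations Research*, 22(4), 1997.

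G.Ch. Pflug and A. Pichler. A distance for multistage stochastic optimization models. *SIAM Journal on Optimization*, 22(1), 2012.

G.Ch. Pflug and A. Pichler. Approximation of multistage stochastic processes. arXiv:2611.35763, 2026.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

R.T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

N. Saldi, S. Yüksel, and T. Linder. On the asymptotic optimality of finite approximations to Markov decision processes with Borel spaces. *Mathematics of Operations Research*, 42(4), 2017.

R. Schneider. *Convex Bodies: The Brunn-Minkowski Theory*. Cambridge University Press, second edition, 2014.

[W] D. Wozabal. Stability of Markovian stochastic programming. Preprint, Optimization Online.

Z. Yang, Z. Chen, and H. Xu. Stability analysis of an integrated multistage stochastic programming and Markov decision process problem. arXiv:2509.22194, 2025.
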